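# A Square-Root Law for Clique Lemmas in SMT Finite Model Finding

Claude

*Autonomous unpublished manuscript*

**Abstract.** An SMT solver can bound the size of a sort by $k$ by learning clique lemmas, each stating that some $k+1$ terms are not all distinct. A ground problem with $n$ terms has $N=\binom n{k+1}$ such lemmas, and we ask how many are needed to refute the bound. For disequalities between constants, that is, for graph coloring, the worst case is $N^{1/2+o(1)}$ when $k$ and $n/k$ tend to infinity, and $n^{k/2+O(1)}$ when $k$ is fixed. The upper bound is effective: a randomized theory check, running in polynomial time per call, decides every graph coloring problem with $O(\sqrt N\,n\log n)$ lemmas with high probability, whatever the SAT engine does. With Horn clauses or one binary function symbol, the worst case for growing $k$ and $n/k$ rises to $N^{1-o(1)}$. On random graphs of constant edge probability, certifying the chromatic number $\chi$ takes $e^{(1+o(1))\chi}$ lemmas with high probability.

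## 1 Introduction

The finite model finder of Reynolds, Tinelli and Barrett [15] works without domain constants. To keep a sort within $k$ elements, its theory solver looks for $k+1$ terms that are currently disequal and learns the *clique lemma*

$$\neg\mathsf{card}_k\ \vee\ \neg\mathsf{distinct}(t_1,\dots,t_{k+1}).$$

Before it can report a smallest model, the solver must collect enough of these lemmas to exclude every smaller size. The design is evaluated in [15] on random graph coloring problems, but the number of lemmas it needs is not analyzed.

We study that number for ground problems over one sort. With $n$ terms there are $N=\binom n{k+1}$ candidate lemmas. For graph coloring, the obvious savings leave $n^{k-O(1)}$ of them. We show that the correct order is the square root.

- Every graph that is not $k$-colorable is refuted by $\lceil\sqrt{Nn\ln n}\,\rceil$ lemmas (Theorem 1).
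- A solver can nearly attain this without knowing which lemmas are the right ones. It draws each lemma at random among the violated ones, and compares each candidate model with one earlier candidate. The resulting bound holds with high probability on both colorable and uncolorable graphs (Theorem 2).
- The exponent $1/2$ is optimal as $k$ and $n/k$ tend to infinity (Theorem 3). For fixed $k$, the hard graphs have resolution refutations of quadratic length once domain constants are introduced (Proposition 2).
- In the same regime, Horn clauses or a single binary function symbol raise the exponent to $1$ (Theorem 4).
- For a random graph $G(n,p)$ with constant $p$, the number of lemmas needed to exclude $\chi-1$ colors is $e^{(1+o(1))\chi}$ with high probability (Theorem 5).

Our upper bounds count clique lemmas and do not bound the work of the SAT engine. Our lower bounds hold for every search strategy and every choice of splitting lemmas, provided that cardinality bounds constrain terms only through clique lemmas.

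Sections 2 and 3 cover related work and notation. Section 4 reduces the count to a covering problem. Section 5 proves the square-root law, Section 6 shows where it fails, and Section 7 treats random graphs.

## 2 Related Work

Hadarean, Horn and King [7] bound the number of theory conflicts in DPLL($T$) proofs over a fixed set of atoms, using assignments that each contain one minimal conflict. Robere, Kolokolova and Ganesh [16] relate SMT solvers to propositional proof systems. In our setting new equality atoms are free, and one assignment usually violates many lemmas.

The same lemmas appear in graph coloring solvers based on Zykov's recurrence [5, 8]. Those solvers also learn clauses from Mycielski subgraphs, which our lower bounds do not cover. McDiarmid [12] proved that branch-and-bound algorithms of Zykov type usually take more than exponentially many steps. That result counts tree nodes, while we count each lemma once however often it is used.

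A graph together with a sufficient set of lemmas is an uncolorable mixed hypergraph in the sense of Tuza and Voloshin [19]. Without the graph, families that contain a rainbow set for every surjective $(k+1)$-coloring are the tight hypergraphs of [2]. Lovász [11] showed that a minimal one has at most $\binom{n-1}k$ members. We know of no earlier bound below $n^{k-O(1)}$ for arbitrary graphs.

Several of our tools are borrowed. Lemma 2 is a direct application of König's theorem and may be folklore; Balas and Niehaus [3] used matchings in a similar way to recombine cliques. The square-root tradeoff for intersecting families is familiar from quorum systems [14]. The lemma loop is an implicit, online hitting set problem [1, 6]. Lemma 3 is a variant of Stahl's results on multicolorings of Kneser graphs [18]. Section 7 combines Bollobás's coloring argument [4] with exponential weights [20] and sparse approximation of distributions [10].

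## 3 Preliminaries

We use the DPLL($T$) framework and the theory FCC of [15], with one uninterpreted sort. The atom $\mathsf{card}_j$ says that this sort has at most $j$ elements.

Let $F$ be a finite set of ground clauses over equality and uninterpreted functions (EUF). Let $V$ be the set of its terms and subterms of the uninterpreted sort. Each model of $F$ partitions $V$ by equality of values, and we call such a partition an *arrangement* of $F$. The set $F$ has a model with at most $k$ elements exactly when it has an arrangement with at most $k$ classes.

Throughout, $1\le k<n$, and we write

$$t=k+1,\qquad N=\binom nt .$$

Here $n=|V|$, except in worst-case statements, where $n$ is an upper bound on $|V|$. A set of terms is *rainbow* in a partition $\pi$ if its elements lie in different classes. We write $R(\pi)$ for the family of rainbow $t$-subsets of $V$. There are at most $n^n$ partitions of $V$.

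We identify a graph $G=(V,E)$ with the literals $u\not\approx v$ for $uv\in E$, adding $v\approx v$ for isolated vertices. Its arrangements are its *colorings*: the partitions of $V$ into any number of independent sets.

When $t\to\infty$ and $n/t\to\infty$, we have

$$\ln N=(1+o(1))\,t\ln(n/t)\qquad\text{and}\qquad \ln n=o(\ln N).\tag{1}$$

## 4 Certificates for Cardinality Bounds

This section defines the quantity we study and gives a general way to bound it from below.

**Definition 1 (Certificate).** Suppose $F$ has no model with at most $k$ elements. A *$k$-certificate* for $F$ is a family of $t$-subsets of $V$ that meets $R(\pi)$ for every arrangement $\pi$ of $F$. We write $\lambda_k(F)$ for the least size of a $k$-certificate.

Call an execution *clique-based* if every clause supplied by the theory solver, whether as a lemma, a conflict or an explanation, is one of the following:

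1. an EUF-valid clause, with cardinality atoms read as Boolean constants;
2. a clause $\neg\mathsf{card}_i\vee\mathsf{card}_j$ with $i<j$;
3. a clique lemma over $V$, for any bound, or a clause that one such lemma entails in EUF.

We count clauses of the third kind as clique lemmas. The FCC solver of [15] is clique-based, with or without regions, and so is its variant that reports explanations of cliques.

**Proposition 1.** *A clique-based execution that refutes $F\cup\{\mathsf{card}_k\}$, or that derives $\neg\mathsf{card}_k$ from $F$ at decision level $0$, uses at least $\lambda_k(F)$ clique lemmas. Some refutation uses no more.*

*Proof.* From each clique lemma used for a bound $j\ge k$, select $t$ of its $j+1$ terms. Suppose the selected sets do not form a certificate. Then $F$ has a model in which none of them is rainbow.

Evaluate EUF atoms in that model, and make $\mathsf{card}_j$ true exactly when $j\ge k$. This assignment satisfies $F$, $\mathsf{card}_k$ and all clauses of the three kinds, hence all their propositional consequences. So neither the empty clause nor $\neg\mathsf{card}_k$ is derived.

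Conversely, adding the lemmas of a certificate to $F\cup\{\mathsf{card}_k\}$ gives an EUF-unsatisfiable set. ∎

**Lemma 1.** *Let $q\le t$ and $L\ge1$. Suppose there is a random arrangement of $F$ in which at most $q$ classes are called common and the others rare. Suppose also that, for each $U\subseteq V$, the terms of $U$ lie in pairwise different rare classes with probability at most $L^{-|U|}$. Then*

$$\lambda_k(F)\ \ge\ L^{t-q}\Big/\binom tq\ \ge\ 2^{-t}L^{t-q}.$$

*Proof.* A rainbow $t$-set has $t-q$ elements in different rare classes. So a fixed $t$-set is rainbow with probability at most $\binom tq L^{-(t-q)}$. A certificate has a rainbow member with probability $1$. ∎

**Example 1.** Let $G$ be an odd cycle $v_1\cdots v_n$ and let $k=2$. The triples $\{v_1,v_i,v_{i+1}\}$ with $1<i<n$ form a certificate. Indeed, if none were rainbow, then $v_3,v_5,\dots,v_n$ would all have the color of $v_1$. For a lower bound, give a random vertex its own color and alternate two common colors on the rest. Lemma 1 yields $\lambda_2(G)\ge n/3$. ∎

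## 5 Disequality Constraints

We now restrict the input to graphs. We first show that small certificates exist, then how a solver can find them, and finally that they cannot be much smaller.

### 5.1 Upper Bound

**Lemma 2.** *Let $\pi$ and $\pi'$ be colorings of $G$. One can decide in polynomial time whether $R(\pi)\cap R(\pi')$ is empty and, if it is, construct a coloring of $G$ with at most $k$ classes.*

*Proof.* Form a bipartite multigraph with the classes of $\pi$ on one side and those of $\pi'$ on the other. For each $v\in V$, add an edge between the two classes containing $v$. The matchings of size $t$ are exactly the members of $R(\pi)\cap R(\pi')$.

If there is no such matching, König's theorem gives a vertex cover with at most $k$ nodes. These nodes are independent sets of $G$ whose union is $V$. ∎

**Theorem 1.** *If $G$ has $n$ vertices and $\chi(G)>k$, then $\lambda_k(G)\le\lceil\sqrt{Nn\ln n}\,\rceil$.*

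*Proof.* Let $\pi$ be a coloring that minimizes $D=|R(\pi)|$. By Lemma 2, the family $R(\pi)$ meets $R(\pi')$ for every coloring $\pi'$. So it is a certificate of size $D$.

Alternatively, draw $m=\lceil (N/D)\,n\ln n\rceil$ independent uniform $t$-sets. They all miss a given $R(\pi')$ with probability at most $(1-D/N)^m<n^{-n}$. Some outcome is therefore a certificate. The smaller of $D$ and $m$ satisfies the bound. ∎

### 5.2 Integration into DPLL($T$)

Theorem 1 refers to all colorings of $G$, whereas a theory solver sees only the ones that the SAT engine proposes. How it chooses a lemma then matters.

**Example 2.** Let $G$ consist of isolated vertices $1,\dots,n-t$ and a $t$-clique on the remaining vertices. Suppose the solver represents each class by its least vertex.

Take a $t$-set $T$ of isolated vertices with $1\in T$. Put each element of $T\setminus\{1\}$ in its own class, put the other isolated vertices together, and add one clique vertex to each class. On this coloring the solver learns the lemma for $T$, and no other set of this form is rainbow. An engine free to propose any coloring not yet excluded can thus force $\binom{n-t-1}{k}$ lemmas, although one suffices. ∎

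Figure 1 gives a strong effort check that avoids this behavior. It is meant for the input $G\cup\{\mathsf{card}_k\}$, with a weak effort check that reports only EUF conflicts. Clique lemmas are never deleted. The lists $P_0,P_1,\dots$ start empty and persist across backjumps.

> **Input:** an EUF-consistent assignment $M$ that satisfies the current clauses
>
> 1. Let $\pi$ be the partition of $V$ given by the congruence closure of $M$. If $\pi$ has at most $k$ classes, answer **sat**.
> 2. Let $\ell=\lfloor\log_2|R(\pi)|\rfloor$.
> 3. If $P_\ell$ is nonempty, draw $\pi'$ uniformly from it. If $R(\pi)\cap R(\pi')=\emptyset$, answer **sat** with the coloring from Lemma 2.
> 4. Append $\pi$ to $P_\ell$. Draw $T$ uniformly from $R(\pi)$ and learn the clique lemma for $T$.
>
> **Fig. 1** A randomized strong effort check.

Each call takes time polynomial in $n$, given random integers and random access to the lists. Indeed, $|R(\pi)|$ is the $t$-th elementary symmetric polynomial of the class sizes. Dynamic programming computes it, and tracing back through the table samples from $R(\pi)$.

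**Theorem 2.** *The procedure of Figure 1 is sound, complete and terminating on every $n$-vertex graph. For every strategy of the SAT engine, which may depend on all earlier random choices, it learns at most $42\sqrt N\,n\ln n$ clique lemmas with probability at least $1-2^{1-n}$.*

*Proof.* The partition $\pi$ is a coloring of $G$. Since $M$ contains an equality from each earlier lemma, no previously chosen set is rainbow in $\pi$. Each lemma is therefore new, which gives termination. The lemmas are FCC-valid and each answer **sat** comes with a $k$-coloring, so all answers are correct.

Call an invocation that reaches Step 4 a *round*. Let $\pi_i$ and $T_i$ be the partition and the set of round $i$. Put $R_i=R(\pi_i)$ and $B=2n\ln n\ge2$.

*Overlaps are small.* Fix a partition $\rho$ of $V$. Given the history just before $T_i$ is drawn, the probability that $T_i\in R(\rho)$ is $x_i=|R_i\cap R(\rho)|/|R_i|$. Since $(1-x)e^x\le1$, the sequence

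$$Z_j=\mathbf 1[T_1,\dots,T_j\notin R(\rho)]\cdot e^{x_1+\dots+x_j}$$

is a nonnegative supermartingale with $Z_0=1$. By the maximal inequality, it reaches $e^B$ with probability at most $e^{-B}$. Take a union bound over $\rho$, and recall that $T_1,\dots,T_{j-1}\notin R_j$. With probability at least $1-n^{-n}$ we get

$$\sum_{i<j}\frac{|R_i\cap R_j|}{|R_i|}\le B\qquad\text{for every round }j.\tag{2}$$

Assume (2). Fix $\ell$, put $D=2^\ell$, and let $J$ be the set of rounds that use $P_\ell$. Then $D\le|R_i|<2D$ for $i\in J$, and so

$$\sum_{i\in J,\ i<j}|R_i\cap R_j|\le2DB\qquad(j\in J).\tag{3}$$

*First bound.* Let $d(T)$ be the number of $i\in J$ with $T\in R_i$. By the Cauchy–Schwarz inequality and (3),

$$\frac{(|J|D)^2}{N}\le\sum_Td(T)^2=\sum_{i,j\in J}|R_i\cap R_j|\le|J|\,(2D+4DB).$$

Hence $|J|\le5BN/D$.

*Second bound.* Call an invocation *exposed* if its list is nonempty and $R(\pi)$ is disjoint from $R(\pi')$ for at least half of the members $\pi'$ of that list. An exposed invocation stops in Step 3 with conditional probability at least $1/2$. So with probability at least $1-2^{-n}$, fewer than $n$ rounds in the whole execution are exposed.

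If $j\in J$ is not exposed, then $R_j$ meets $R_i$ for at least half of its predecessors $i$ in $J$. By (3), it has at most $4DB$ predecessors. Thus $J$ contains at most $4DB+1\le5DB$ rounds that are not exposed.

Combining the two bounds, the number of rounds is at most

$$n+5B\sum_{\ell\ge0}\min\{2^\ell,\,N/2^\ell\}\ \le\ n+20B\sqrt N\ \le\ 42\sqrt N\,n\ln n .$$

The total failure probability is at most $n^{-n}+2^{-n}\le2^{1-n}$. ∎

If $\chi(G)>k$, Step 3 never stops the procedure. In that case uniform sampling alone achieves the bound.

### 5.3 Lower Bound

Joining $m$ odd cycles completely gives a graph with $\chi=3m$ and colorings with $2m$ common classes. Lemma 1 then gives only the exponent $1/3$. To reach $1/2$, we let the cycles share their common colors.

**Definition 2.** Let $r\ge3$ and let $L\ge3$ be odd. The graph $H(r,L)$ has a block $Z_A$ for each $A\subseteq\{1,\dots,r\}$ with $|A|\in\{1,2\}$. The block is a single vertex if $|A|=1$, and a cycle of length $L$ if $|A|=2$. Vertices in different blocks $Z_A$ and $Z_{A'}$ are adjacent exactly when $A\cap A'=\emptyset$.

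This graph has $r+\binom r2L\le r^2L/2$ vertices.

**Lemma 3.** *Let $\mathcal F_1,\dots,\mathcal F_h$ be pairwise intersecting families of $1$- and $2$-subsets of $\{1,\dots,r\}$. If each singleton belongs to at least one family and each pair to at least three, then $h\ge2r-2$. In particular, $\chi(H(r,L))\ge2r-2$.*

*Proof.* Each family either has an element common to all its members, or consists of the three pairs in a $3$-set. Assign each family of the first kind to one common element. Let $x_i$ be the number of families assigned to $i$, and let $y$ be the number of families of the second kind.

Since $\{i\}$ is covered, $x_i\ge1$. Let $C=\{i:x_i=1\}$ and $c=|C|$. A pair inside $C$ lies in at most two families of the first kind, so it lies in one of the second kind. Therefore

$$y\ge\frac{c(c-1)}6\ge c-2,$$

where the last inequality is $(c-3)(c-4)\ge0$, valid for all integers. It follows that $h\ge(2r-c)+y\ge2r-2$.

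For the last claim, associate with each color class the sets $A$ whose blocks it meets. These sets intersect pairwise, and each odd cycle meets at least three classes. ∎

Let $g_k(n)$ be the maximum of $\lambda_k(G)$ over graphs with at most $n$ vertices and $\chi(G)>k$.

**Theorem 3 (Square-root law).**

1. *For fixed $k\ge3$, we have $g_k(n)=\Omega(n^{\lfloor(k-1)/2\rfloor})$ and $g_k(n)=O(n^{k/2+1}\sqrt{\log n})$.*
2. *If $k\to\infty$ and $n/k\to\infty$, then $g_k(n)=N^{1/2+o(1)}$.*

*Proof.* The upper bounds follow from Theorem 1 and (1).

For the lower bounds, let $G$ consist of $m$ copies of $H(r,L)$ with all edges between different copies. Take $L$ to be the largest odd integer at most $2n/(mr^2)$. Then $G$ has at most $n$ vertices, and $\chi(G)\ge m(2r-2)$ by Lemma 3.

Color $G$ at random as follows. Each copy has its own $r$ common colors, and its vertex $Z_{\{i\}}$ gets color $i$. In each cycle $Z_{\{i,j\}}$, independently mark a uniformly random vertex and give it a rare color used nowhere else. Color the remaining path alternately with $i$ and $j$. Adjacent blocks use disjoint sets of colors, so this is a coloring.

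Any $u$ given vertices are all marked with probability $0$ or $L^{-u}$. By Lemma 1,

$$\lambda_k(G)\ge2^{-t}L^{t-mr}\qquad\text{whenever } mr\le t\le m(2r-2).\tag{4}$$

For Point 1, take $m=1$ and $r=\lceil t/2\rceil+1$. Then $L=\Omega(n)$ and $t-r=\lfloor(k-1)/2\rfloor$.

For Point 2, fix $r\ge3$ and take $m=\lceil t/(2r-2)\rceil$. Then

$$t-mr\ge\frac{r-2}{2r-2}\,t-r\qquad\text{and}\qquad\ln L=\ln(n/t)-O(1).$$

By (1) and (4), $\ln\lambda_k(G)\ge\left(\frac{r-2}{2r-2}-o(1)\right)\ln N$. Since $r$ is arbitrary, the claim follows. ∎

### 5.4 Comparison with Domain Constants

The MACE-style encoding introduces domain constants $c_1,\dots,c_k$. Write $e_{v,h}$ for the atom $v\approx c_h$. The encoding contains the clauses $\bigvee_he_{v,h}$. For each edge $uv$, one transitivity lemma and one resolution step give $\neg e_{u,h}\vee\neg e_{v,h}$.

**Proposition 2.** *For fixed $k\ge3$ and $r=\lceil t/2\rceil+1$, these clauses for $H(r,L)$ have a resolution refutation with $O(L^2)$ steps.*

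*Proof.* Consider auxiliary variables $Y_{A,h}$, read as "color $h$ occurs in $Z_A$", and the clauses

- $\bigvee_hY_{A,h}$, for $|A|=1$;
- $\bigvee_{h\notin Q}Y_{A,h}$, for $|A|=2$ and each set $Q$ of two colors;
- $\neg Y_{A,h}\vee\neg Y_{A',h}$, for disjoint $A$ and $A'$.

They are unsatisfiable by Lemma 3, since $k<2r-2$. By the completeness of positive hyperresolution [17], they have a refutation whose size depends only on $k$. Each of its steps infers $C\vee C'$ from positive clauses $C\vee Y_{A,h}$ and $C'\vee Y_{A',h}$ with $A\cap A'=\emptyset$.

Replace each $Y_{A,h}$ by $\bigvee_{v\in Z_A}e_{v,h}$. We derive a subclause of each resulting positive clause. Those of the first kind are input clauses. Those of the second kind take $O(L)$ steps each, by refuting the coloring of the odd cycle $Z_A$ with the two colors in $Q$.

To simulate an inference, first derive the image of $C'$ together with $\neg e_{u,h}$, for each $u\in Z_A$. This takes at most $L$ steps per vertex $u$, using the edges from $u$ to $Z_{A'}$. Then resolve the results with the first premise. Each inference costs $O(L^2)$ steps. ∎

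On these graphs, domain constants therefore allow refutations of length $O(n^2)$, while every clique-based execution needs $\Omega(n^{\lfloor(k-1)/2\rfloor})$ lemmas.

## 6 Beyond Disequalities

Lemma 2 builds one model from pieces of two others. This fails once an equality can force another equality, and the square-root law fails with it.

**Theorem 4.**

1. *For all $n>k\ge1$ there is a set $F$ of Horn clauses over at most $n$ constants, with no model of size at most $k$, such that $\lambda_k(F)\ge\lfloor(n-1)/k\rfloor^k/(k+1)$.*
2. *If $k\to\infty$ and $n/k\to\infty$, there are sets $F$ of literals over constants and one binary function symbol, with at most $n$ terms and no model of size at most $k$, such that $\lambda_k(F)=N^{1-o(1)}$.*

*Proof.* For Point 1, let $L=\lfloor(n-1)/k\rfloor$. Take constants $z$ and $x_{j,a}$ for $1\le j\le k$ and $1\le a\le L$, with the clauses

$$\bigvee_ax_{j,a}\not\approx z\qquad\text{and}\qquad x_{j,a}\not\approx x_{j',a'}\ \vee\ x_{j,a}\approx z\quad(j\ne j').$$

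In a model, each group $j$ has a value different from $z$, and these $k$ values are distinct. So every model has at least $t$ elements. Now give one random constant in each group a value of its own, and make the others equal to $z$. This satisfies the clauses, and Lemma 1 applies with $q=1$.

For Point 2, fix $d\ge2$. Let $m=\lceil t/d\rceil$ and $L=\lfloor n/(md(d+6))\rfloor$. Take *base* constants $z_1,\dots,z_m,w_1,\dots,w_d$. For each group $(i,j)$ with $i\le m$ and $j\le d$, take constants $x_{ij,1},\dots,x_{ij,L}$ and $u_{ij,0},\dots,u_{ij,L}$. The literals are the following.

- **(a)** The base constants are pairwise distinct. Each $x_{ij,a}$ differs from every base constant other than $z_i$, and from every $x_{i'j',a'}$ with $i'\ne i$.
- **(b)** $f(w_j,x_{ij,a})\approx x_{ij,a}$, and $f(w_\ell,x_{ij,a})\approx z_i$ for $\ell\ne j$.
- **(c)** $u_{ij,0}\approx w_1$ and $u_{ij,L}\approx w_2$. For $1\le a\le L$, also $f(z_i,u_{ij,a-1})\approx u_{ij,a-1}$ and $f(x_{ij,a},u_{ij,a-1})\approx u_{ij,a}$.

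There are at most $md((d+4)L+1)+m+d\le n$ terms.

Consider any model. If all the $x_{ij,a}$ of some group were equal to $z_i$, then (c) would give $w_1=w_2$. So each group has a value $y_{ij}\ne z_i$. By (a), values with different $i$ are distinct. By (b), for $j\ne j'$ we have

$$f(w_j,y_{ij})=y_{ij}\ne z_i=f(w_j,y_{ij'}),$$

so $y_{ij}\ne y_{ij'}$. The model thus has at least $md\ge t$ elements.

We next define a random model. Its elements are the base constants, which are common, and new rare elements $y_{ij}$. For each group choose $a_{ij}\in\{1,\dots,L\}$ uniformly and independently. Let $x_{ij,a}$ denote $y_{ij}$ if $a=a_{ij}$, and $z_i$ otherwise. Let $u_{ij,a}$ denote $w_1$ if $a<a_{ij}$, and $w_2$ otherwise. Set

$$f(w_\ell,z_i)=z_i,\qquad f(z_i,w_\ell)=w_\ell,\qquad f(y_{ij},w_1)=w_2,$$

$$f(w_j,y_{ij})=y_{ij},\qquad f(w_\ell,y_{ij})=z_i\quad(\ell\ne j),$$

and define $f$ arbitrarily elsewhere. This satisfies (a)–(c).

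The only terms that denote $y_{ij}$ are $x_{ij,a}$ and $f(w_j,x_{ij,a})$ with $a=a_{ij}$. Terms in different rare classes therefore come from different groups, and Lemma 1 applies with $q=m+d$. Since $\ln L=\ln(n/t)-O(1)$, we obtain $\ln\lambda_k(F)\ge(1-1/d-o(1))\ln N$. As $d$ is arbitrary and $\lambda_k(F)\le N$, the claim follows. ∎

The $t$-sets containing one fixed term always form a certificate. Point 1 thus shows that the worst case for clause sets is $\Theta(n^k)$ when $k$ is fixed. By (1), it is $N^{1-o(1)}$ when $k$ and $n/k$ tend to infinity.

## 7 Random Graph Coloring Problems

We turn to random graphs, the kind of input on which the FCC solver is evaluated in [15]. Fix $p\in(0,1)$ and let $b=1/(1-p)$. Let $G=G(n,p)$ and $t=\chi(G)$, so that $k=\chi(G)-1$.

We use two known facts, each holding with high probability, that is, with probability tending to $1$. First, every independent set of $G$ has at most $2\log_bn$ vertices, by the first moment method. Second [13],

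$$t=\frac{n}{2\log_bn-O(\log\log n)}.\tag{5}$$

We also use Janson's inequality [9, Section 2.2]. Let $\mathcal A$ be a family of vertex sets of size at least two, and let $\mu$ be the expected number of its members that are independent in $G$. Let $\Delta$ be the expected number of ordered pairs of independent members sharing at least two vertices, equal pairs included. Then no member is independent with probability at most $\exp(-\mu^2/(2\Delta))$.

To defeat a given family of lemmas, we build a coloring one class at a time. The next lemma provides a class that does nearly as well against the family as a random set would. Fix $\varepsilon\in(0,1/2)$ and put

$$s=\lfloor2(1-\varepsilon)\log_bn\rfloor,\qquad u_0=\lceil n/\ln^2n\rceil,\qquad\gamma=e^{\varepsilon-1}/\varepsilon\ \ge1.$$

For $T,I\subseteq V$, let $\psi_T(I)$ be $1$ if $T\cap I=\emptyset$, $1/\varepsilon$ if $|T\cap I|=1$, and $0$ otherwise.

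**Lemma 4.** *With high probability, $G$ has the following property. For every $U\subseteq V$ with $|U|\ge u_0$ and every probability distribution $\nu$ on subsets of $V$, there is an independent $s$-set $I\subseteq U$ with $\mathbb E_{T\sim\nu}\,\psi_T(I)\le\gamma+3\varepsilon$.*

*Proof.* Fix $U$ and $T$. Put $u=|U|$, $\rho=|T\cap U|/u$ and $x=(s-1)\rho$. Draw $s$ elements of $U$ with replacement. Counting hits of $T$ with multiplicity, the expected value of $\psi_T$ is

$$(1-\rho)^s+\frac{s\rho}\varepsilon(1-\rho)^{s-1}\ \le\ \frac s{s-1}\cdot\frac{(\varepsilon+x)e^{-x}}\varepsilon\ \le\ \frac s{s-1}\,\gamma ,$$

since $\varepsilon+x\le e^{\varepsilon+x-1}$. The draws are distinct with probability at least $1-s^2/u$. For large $n$, a uniform $s$-subset $I$ of $U$ therefore has $\mathbb E\,\psi_T(I)\le\gamma+\varepsilon$.

Let $K=\lceil\ln^3n\rceil$. A *test* is a tuple $(U,T_1,\dots,T_K)$ of subsets of $V$ with $|U|\ge u_0$. Its *score* on $I$ is $\frac1K\sum_i\psi_{T_i}(I)$. Fix a test, and let $\mathcal A$ be the family of $s$-subsets of $U$ with score at most $\gamma+2\varepsilon$. By Markov's inequality, $|\mathcal A|\ge\eta\binom us$ for the constant $\eta=\varepsilon/(\gamma+2\varepsilon)$.

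A uniform $s$-subset of $U$ shares $j$ elements with a given one with probability at most $(s^2/u)^j$. Hence

$$\frac\Delta{\mu^2}\le\frac1\eta\sum_{j=2}^sa_j,\qquad a_j=(s^2/u)^j\,b^{j(j-1)/2}.$$

The sequence $\ln a_j$ is convex, so the largest term is $a_2$ or $a_s$. For large $n$,

$$a_s\le(s^2n^{1-\varepsilon}/u)^s\le n^{-\varepsilon s/2}\le a_2=bs^4/u^2 .$$

By Janson's inequality, $\mathcal A$ has no independent member with probability at most $\exp(-\Omega(n^2/\ln^9n))$. There are at most $2^{n(K+1)}$ tests. So with high probability, every test has an independent $s$-subset of its set $U$ with score at most $\gamma+2\varepsilon$.

Finally, given $U$ and $\nu$, sample $T_1,\dots,T_K$ independently from $\nu$. By Hoeffding's inequality, the score on a fixed $I$ differs from $\mathbb E_{T\sim\nu}\psi_T(I)$ by more than $\varepsilon$ with probability at most $2e^{-2K\varepsilon^4}$. There are only $e^{O(\ln^2n)}$ sets of size $s$, so some sample is accurate to within $\varepsilon$ on all of them. The independent set supplied by that test is as required. ∎

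**Theorem 5.** *For fixed $p\in(0,1)$, with high probability $G=G(n,p)$ satisfies*

$$\lambda_{\chi(G)-1}(G)=e^{(1+o(1))\chi(G)}.$$

*Proof. Lower bound.* Assume the property in Lemma 4, and let $\mathcal L$ be a certificate. We choose disjoint independent $s$-sets $I_1,I_2,\dots$ while at least $u_0$ vertices remain uncovered. After $i$ choices, give each $T\in\mathcal L$ the weight $\prod_{j\le i}\psi_T(I_j)$.

To choose the next set, apply Lemma 4 with $U$ the uncovered vertices and $\nu$ proportional to the weights. If all weights vanish, take $\nu$ arbitrary. Each choice multiplies the total weight by at most $\gamma+3\varepsilon$, and there are at most $n/s$ choices.

Complete the coloring with singleton classes. Some $T\in\mathcal L$ is rainbow in it. This $T$ meets each $I_j$ at most once and meets at least $t-u_0$ of them. Its final weight is thus at least $\varepsilon^{-(t-u_0)}$, which gives

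$$|\mathcal L|\,(\gamma+3\varepsilon)^{n/s}\ \ge\ \varepsilon^{-(t-u_0)}.$$

By (5), $u_0=o(t)$ and $n/s=(1+o(1))\,t/(1-\varepsilon)$. Moreover, $\ln(\gamma+3\varepsilon)=\ln(1/\varepsilon)-1+O(\varepsilon)$. Therefore

$$\ln|\mathcal L|\ge\big(1-O(\varepsilon\ln(1/\varepsilon))-o(1)\big)\,t .$$

Since $\varepsilon$ is arbitrary, $\lambda_k(G)\ge e^{(1-o(1))t}$.

*Upper bound.* Let $q=\lfloor n/(2\log_bn)\rfloor\le t$ and $r=t-q$. By (5), $r=O(n\log\log n/\log^2n)$. Fix a coloring, and draw $t$ vertices independently and uniformly.

Suppose the first $j-1$ vertices lie in different classes. If $j\le q$, the $j$-th lies in a new class with probability at least $1-(j-1)/q$, because classes have at most $n/q$ vertices. For every $j$, this probability is at least $(t-j+1)/n$, because there are at least $t$ classes. The vertices thus form a rainbow $t$-set with probability at least

$$\theta=\frac{q!}{q^q}\cdot\frac{r!}{n^r}\ \ge\ e^{-q}\Big(\frac r{en}\Big)^r\ \ge\ e^{-(1+o(1))t},$$

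where we used $r\ln(en/r)=O(n(\log\log n)^2/\log^2n)=o(t)$. As in the proof of Theorem 1, some outcome of $\lceil\theta^{-1}n\ln n\rceil$ independent trials contains a certificate. Its size is at most $e^{(1+o(1))t}$. ∎

By Proposition 1, with high probability every clique-based search for a minimum coloring of $G(n,1/2)$ must learn at least $\exp\big((1-o(1))\,n/(2\log_2n)\big)$ lemmas to prove it minimum.

## 8 Conclusion

For graph coloring with $k$ and $n/k$ large, the worst-case number of clique lemmas is essentially the square root of the number available. Uniform sampling, combined with one matching test per call, attains this bound with high probability. Horn clauses or a binary function symbol remove the saving, and dense random graphs require $e^{(1+o(1))\chi}$ lemmas.

For fixed $k$, Theorem 3 leaves an additive gap of at most $2$ in the exponent, which we have not closed. It also remains to determine the exponent for sets of literals with only predicates, or with a single unary function symbol. We have not implemented the check of Figure 1, and its practical interaction with eager clique detection is untested.

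## References

1. Alon, N., Awerbuch, B., Azar, Y., Buchbinder, N., Naor, J.: The online set cover problem. SIAM J. Comput. 39 (2009)
2. Arocha, J.L., Bracho, J., Neumann-Lara, V.: On the minimum size of tight hypergraphs. J. Graph Theory 16 (1992)
3. Balas, E., Niehaus, W.: Optimized crossover-based genetic algorithms for the maximum cardinality and maximum weight clique problems. J. Heuristics 4 (1998)
4. Bollobás, B.: The chromatic number of random graphs. Combinatorica 8 (1988)
5. Brand, T., Faber, D., Held, S., Mutzel, P.: A customized SAT-based solver for graph coloring. arXiv:2504.04821 (2025)
6. Chandrasekaran, K., Karp, R., Moreno-Centeno, E., Vempala, S.: Algorithms for implicit hitting set problems. SODA (2011)
7. Hadarean, L., Horn, A., King, T.: A concurrency problem with exponential DPLL(T) proofs. arXiv:1506.01602 (2015)
8. Hébrard, E., Katsirelos, G.: Constraint and satisfiability reasoning for graph coloring. J. Artif. Intell. Res. 69 (2020)
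9. Janson, S., Łuczak, T., Ruciński, A.: Random Graphs. Wiley (2000)
10. Lipton, R.J., Young, N.E.: Simple strategies for large zero-sum games with applications to complexity theory. STOC (1994)
11. Lovász, L.: Topological and algebraic methods in graph theory. In: Graph Theory and Related Topics. Academic Press (1979)
12. McDiarmid, C.: Determining the chromatic number of a graph. SIAM J. Comput. 8 (1979)
13. McDiarmid, C.: On the chromatic number of random graphs. Random Structures & Algorithms 1 (1990)
14. Naor, M., Wool, A.: The load, capacity, and availability of quorum systems. SIAM J. Comput. 27 (1998)
15. Reynolds, A., Tinelli, C., Barrett, C.: Constraint solving for finite model finding in SMT solvers. Theory Pract. Log. Program. 17 (2017). arXiv:1706.00096
16. Robere, R., Kolokolova, A., Ganesh, V.: The proof complexity of SMT solvers. CAV (2018)
17. Robinson, J.A.: Automatic deduction with hyper-resolution. Int. J. Comput. Math. 1 (1965)
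18. Stahl, S.: The multichromatic numbers of some Kneser graphs. Discrete Math. 185 (1998)
19. Tuza, Zs., Voloshin, V.: Uncolorable mixed hypergraphs. Discrete Appl. Math. 99 (2000)
20. Young, N.E.: Randomized rounding without solving the linear program. SODA (1995)
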